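# A SHORT STABILITY PROOF FOR DIFFUSION LEARNING OVER MULTI-TEAM NETWORK GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work gives a short and complete proof of the stability theorem of Perng, Shashkov, Cai, and Sayed for diffusion learning among $T\ge2$ competing teams. The setting is a smooth, block diagonally dominant game with Perron-weighted team costs. The gradient noise is unbiased and obeys a fourth-moment growth bound, and the constant step-sizes are small and of comparable size $\mu$. The theorem says that the limiting mean, second moment, and fourth moment of the error are $O(\mu)$, $O(\mu)$, and $O(\mu^2)$. We derive all three bounds from one deterministic inequality, applied first to the iterate and then to its mean. The same proof allows diagonal dominance to be replaced by strong monotonicity.

***Index Terms*—** Competing networks, diffusion strategies, moment stability, Lyapunov norm, Nash equilibrium

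## 1. INTRODUCTION

Diffusion strategies let networked agents learn from streaming data at a constant step-size [1], and they extend to games in which one network plays against another [2], [3], [4]. For two teams, [3] proves mean-square stability under bounded gradient disagreement by treating the consensus error and the team centroids in turn. The work [4] studies the first, second, and fourth moments of a related algorithm. Perng, Shashkov, Cai, and Sayed [5] introduced the m-ATC-ITC algorithm for any number of teams and stated bounds on these three moments. Their proof is given in outline. It passes to an eigenbasis of the combination matrix, uses Jensen's inequality and block Gerschgorin estimates, and is modeled on [1]. In that approach, each even moment requires its own pair of coupled recursions, and the mean requires a further block-matrix analysis.

A more direct route is known in single-objective optimization, where the noise-free update is shown to contract toward a fixed point near the minimizer [6], [7], [8]. The arguments of [7], [8] rely on symmetric weights and strongly convex local costs. Neither is available here: the combination matrix is nonsymmetric and reducible, and the local costs may be nonconvex.

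We recover the simplicity of that route by choosing a suitable norm and an explicit reference point. The ingredients have precedents. The norm is a classical converse-Lyapunov construction, recently applied to gradient tracking in [10]. The reference point solves a Poisson equation, and similar first-order offsets appear in [8] and, for quadratic two-team games, in [9]. Cross terms are absorbed as in the restricted monotonicity arguments for Nash equilibrium seeking [11], [12]. The quartic expansion and the global Taylor bound in our last proof are standard devices from [1].

Our contribution is to combine them as follows: (1) We prove a single one-step inequality for the noise-free update (Lemma 3); (2) we deduce the whole theorem of [5] from it, with no eigenbasis, coupled recursions, or separate mean-square analysis (Theorem 1); and (3) we show that, with the other assumptions retained, the condition of [5] linking the step-sizes to the game can be deleted, and diagonal dominance can be replaced by strong monotonicity (Corollary 1). No result of [5] is used in the proofs.

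## 2. NETWORK MODEL AND ALGORITHMS

We first recall the game and the algorithm from [5]. Random quantities are set in boldface, and $\|\cdot\|$ is the Euclidean or spectral norm.

### 2.1. Game Formulation

A set $\mathcal N$ of $K$ agents is split into nonempty teams $\mathcal N^{(1)},\dots,\mathcal N^{(T)}$. Team $t$ controls the block $x^{(t)}\in\mathbb R^{M_t}$ of $x=\mathrm{col}\{x^{(t)}\}\in\mathbb R^M$ and has the cost

$$J^{(t)}(x)=\sum_{k\in\mathcal N^{(t)}}p_k^{(t)}J_k^{(t)}(x),\tag{1}$$

where $p^{(t)}$ is a probability vector. We write $\nabla_t$ for the gradient in $x^{(t)}$, $\nabla^2_{\tau t}$ for the Jacobian of that gradient in $x^{(\tau)}$, and $F(x):=\mathrm{col}\{\nabla_tJ^{(t)}(x)\}$.

**Definition 1** (Nash equilibrium). *A point $x^\star$ is a Nash equilibrium if no team can lower its cost by changing only its own block.*

### 2.2. The m-ATC-ITC algorithm

Agent $k\in\mathcal N^{(t)}$ stores $\boldsymbol x_{k,i}\in\mathbb R^M$ at time $i$. Block $t$ is its strategy, and the other blocks are its estimates of the opposing strategies. With gradient noise $\boldsymbol s^{(\tau)}_{k,i}$, one iteration reads

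$$\boldsymbol\psi_{k,i}^{(\tau)}=\boldsymbol x_{k,i-1}^{(\tau)}-\mu^{(\tau)}\big(g_k^{(\tau)}(\boldsymbol x_{k,i-1})+\boldsymbol s_{k,i}^{(\tau)}\big)\quad\text{for all }\tau,\tag{2a}$$

$$\boldsymbol x_{k,i}^{(t)}=\sum_{\ell\in\mathcal N^{(t)}}a_{\ell k}^{(t)}\boldsymbol\psi_{\ell,i}^{(t)},\tag{2b}$$

$$\boldsymbol x_{k,i}^{(\tau)}=\sum_{\ell\in\mathcal N^{(t)}}c_{\ell k}^{(tt)}\boldsymbol\psi_{\ell,i}^{(\tau)}+\sum_{\ell\in\mathcal N^{(\tau)}}c_{\ell k}^{(\tau t)}\boldsymbol x_{\ell,i}^{(\tau)}\quad\text{for }\tau\ne t.\tag{2c}$$

The weights form nonnegative matrices $A^{(t)}=[a^{(t)}_{\ell k}]$ and $C^{(\tau t)}=[c^{(\tau t)}_{\ell k}]$.

**Assumption 1** (Network structure). *Each $A^{(t)}$ is primitive, has unit column sums, and satisfies $A^{(t)}p^{(t)}=p^{(t)}$. Each $C^{(tt)}$ is irreducible. For $\tau\neq t$, we have $C^{(\tau t)}\ne0$, and the stacked matrix $[C^{(tt)};C^{(\tau t)}]$ has unit column sums.*

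The identity $A^{(t)}p^{(t)}=p^{(t)}$ is explicit in [3] and left implicit in [5]. Sec. 4 shows that the theorem is false without it.

**Assumption 2** (Local knowledge). *For each $k$ and $\tau$, we have $g_k^{(\tau)}=\nabla_\tau J_\ell^{(\tau)}$ for some $\ell\in\mathcal N^{(\tau)}$, with $\ell=k$ when $k\in\mathcal N^{(\tau)}$.*

## 3. THEORETICAL ANALYSIS

We list the remaining hypotheses, prove the one-step inequality, and then derive the three moment bounds.

### 3.1. Assumptions of the game

**Assumption 3** (Step-sizes). *The step-sizes are constant. With $\mu:=\max_t\mu^{(t)}>0$, they satisfy $\mu^{(t)}\ge\varepsilon_{\rm m}\mu$ for a fixed $\varepsilon_{\rm m}>0$.*

**Assumption 4** (Loss functions). *For all $t,\tau$ and $k\in\mathcal N^{(t)}$:*

1. *$J_k^{(t)}$ is twice differentiable, and $\nabla_tJ_k^{(t)}$ is Lipschitz on $\mathbb R^M$.*
2. *For some $\kappa,\varepsilon_{\rm H}>0$ and all $\|z\|\le\varepsilon_{\rm H}$,*
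$$\|\nabla^2_{\tau t}J_k^{(t)}(x^\star+z)-\nabla^2_{\tau t}J_k^{(t)}(x^\star)\|\le\kappa\|z\|.$$
3. *For all $x$, we have $\nabla^2_{tt}J^{(t)}(x)\succeq\varepsilon^{(t)}I$ and $\|\nabla^2_{\tau t}J^{(t)}(x)\|\le\delta^{(t\tau)}$ for $\tau\ne t$, where*
$$\varepsilon^{(t)}-\sum_{\tau\ne t}\delta^{(t\tau)}>0,\tag{3}$$
$$\mu^{(t)}\varepsilon^{(t)}-\sum_{\tau\ne t}\mu^{(\tau)}\delta^{(\tau t)}>0.\tag{4}$$

Lemma 1 below shows, without using item 2, that $x^\star$ exists and is unique.

**Assumption 5** (Gradient noise process). *The initial state is deterministic or has a finite fourth moment. If $\boldsymbol{\mathcal F}_{i-1}$ is generated by the iterates up to time $i-1$, then for some constants $\beta,\sigma$,*

$$\mathbb E\big[\boldsymbol s_{k,i}^{(\tau)}\,\big|\,\boldsymbol{\mathcal F}_{i-1}\big]=0,\qquad\mathbb E\big[\|\boldsymbol s_{k,i}^{(\tau)}\|^4\,\big|\,\boldsymbol{\mathcal F}_{i-1}\big]\le\beta^4\|\boldsymbol x_{k,i-1}\|^4+\sigma^4.\tag{5}$$

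These hypotheses ask slightly less than [5]. There, the Hessian bounds in item 3 must also hold when teammates are evaluated at different points, and distinct noise components must be uncorrelated.

Let $D:=\mathrm{blkdiag}\{\mu^{(t)}I_{M_t}\}$ and $\nu:=\frac14\varepsilon_{\rm m}\min_t\big(\varepsilon^{(t)}-\sum_{\tau\ne t}\delta^{(t\tau)}\big)>0$.

**Lemma 1** (Monotonicity). *Under Assumption 3 and items 1 and 3 of Assumption 4, there is exactly one Nash equilibrium $x^\star$. It satisfies $F(x^\star)=0$ and*

$$z^{\mathsf T}DF(x^\star+z)\ge2\nu\mu\|z\|^2\qquad\text{for all }z\in\mathbb R^M.\tag{6}$$

*Proof.* Put $y_t=\|z^{(t)}\|$. Item 3 and $2y_ty_\tau\le y_t^2+y_\tau^2$ give, at every $x$,

$$\begin{aligned}z^{\mathsf T}D\,\nabla F(x)\,z&\ge\sum_t\mu^{(t)}\Big(\varepsilon^{(t)}y_t^2-\sum_{\tau\ne t}\delta^{(t\tau)}y_ty_\tau\Big)\\&\ge\frac12\sum_t\Big[\mu^{(t)}\Big(\varepsilon^{(t)}-\sum_{\tau\ne t}\delta^{(t\tau)}\Big)+\Big(\mu^{(t)}\varepsilon^{(t)}-\sum_{\tau\ne t}\mu^{(\tau)}\delta^{(\tau t)}\Big)\Big]y_t^2\\&\ge2\nu\mu\|z\|^2.\end{aligned}$$

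The mean value theorem then yields $z^{\mathsf T}D\big(F(x+z)-F(x)\big)\ge2\nu\mu\|z\|^2$. Since $F$ is Lipschitz, $x\mapsto x-\eta DF(x)$ is a contraction for small $\eta>0$, so $F$ has exactly one zero. Each $J^{(t)}$ is convex in $x^{(t)}$, so the zeros of $F$ are precisely the equilibria. □

### 3.2. Main results

From now on, $\mu$ is below a small threshold, and $\gamma$ is a constant that may change at each occurrence. The threshold, $\gamma$, and the constants in $O(\cdot)$ depend only on the game, the network, $\beta$, $\sigma$, and $\varepsilon_{\rm m}$.

Stack the agents' vectors as $X=\mathrm{col}\{\mathrm{col}\{x_k^{(\tau)}\}_{k\in\mathcal N}\}_{\tau}$. In the same order, stack the gradients $g_k^{(\tau)}(x_k)$ into $G(X)$ and the noises into $\boldsymbol S_i$. The map $G$ is Lipschitz by Assumptions 2 and 4. Define the broadcast, centroid, and step-size matrices by

$$\mathcal Bz:=\mathrm{col}\{\mathbf 1_K\otimes z^{(\tau)}\},\qquad\mathcal RX:=\mathrm{col}\Big\{\sum_{k\in\mathcal N^{(\tau)}}p_k^{(\tau)}x_k^{(\tau)}\Big\},\qquad\mathcal M:=\mathrm{blkdiag}\{\mu^{(\tau)}I_{KM_\tau}\}.$$

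These definitions give

$$\mathcal R\mathcal B=I,\qquad\mathcal R\mathcal M=D\mathcal R,\qquad\mathcal RG(\mathcal Bx)=F(x).\tag{7}$$

Finally, set $\Pi:=\mathcal B\mathcal R$, $X^\star:=\mathcal Bx^\star$, $G^\star:=G(X^\star)$, and $\widetilde{\boldsymbol X}_i:=X^\star-\boldsymbol X_i$.

**Lemma 2** (Network recursion). *Under Assumption 1, the algorithm takes the form*

$$\boldsymbol X_i=\Phi(\boldsymbol X_{i-1})-\mathcal P\mathcal M\boldsymbol S_i,\qquad\Phi(X):=\mathcal P\big(X-\mathcal MG(X)\big),\tag{8}$$

*where $\mathcal P$ does not depend on the step-sizes, $\mathcal P\mathcal B=\mathcal B$, $\mathcal R\mathcal P=\mathcal R$, and $\mathcal P^n\to\Pi$ geometrically.*

*Proof.* Substituting (2b) into (2c) gives (8) with $\mathcal P=\mathrm{blkdiag}\{P_\tau\otimes I_{M_\tau}\}$, where, for $k\in\mathcal N^{(t)}$,

$$[P_\tau]_{k\ell}=\begin{cases}a^{(\tau)}_{\ell k},&t=\tau,\ \ell\in\mathcal N^{(\tau)},\\ c^{(tt)}_{\ell k},&t\ne\tau,\ \ell\in\mathcal N^{(t)},\\ [A^{(\tau)}C^{(\tau t)}]_{\ell k},&t\ne\tau,\ \ell\in\mathcal N^{(\tau)},\\0,&\text{otherwise.}\end{cases}$$

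The rows sum to one, so $P_\tau$ is the transition matrix of a Markov chain on $\mathcal N$. The class $\mathcal N^{(\tau)}$ is closed, irreducible, and aperiodic, with stationary law $p^{(\tau)}$. It can be reached from every agent of any other team $t$, because $C^{(tt)}$ is irreducible and $C^{(\tau t)}\ne0$.

For a finite chain with such a class, the powers of the transition matrix converge geometrically to $\mathbf 1\pi^{\mathsf T}$, where $\pi$ is the stationary law of the class extended by zeros [13, Ch. 4]. Thus $\mathcal P^n\to\Pi$ geometrically. The two identities restate $P_\tau\mathbf 1=\mathbf 1$ and $\pi^{\mathsf T}P_\tau=\pi^{\mathsf T}$. □

We measure errors with the inner product

$$\langle X,Y\rangle_\diamond:=(\mathcal RX)^{\mathsf T}\mathcal RY+\sum_{n\ge0}\big((\mathcal P^n-\Pi)X\big)^{\mathsf T}(\mathcal P^n-\Pi)Y.\tag{9}$$

The series converges by Lemma 2, and $\|X\|_\diamond=0$ forces $X=\Pi X=0$. Hence $\|\cdot\|_\diamond$ is a fixed norm, equivalent to $\|\cdot\|$. Since $(\mathcal P^n-\Pi)\mathcal P=\mathcal P^{n+1}-\Pi$ and $(\mathcal P^n-\Pi)\mathcal B=0$,

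$$\|\mathcal PX\|_\diamond^2=\|X\|_\diamond^2-\|X-\Pi X\|^2,\qquad\langle\mathcal Bz,Y\rangle_\diamond=z^{\mathsf T}\mathcal RY.\tag{10}$$

The local gradients need not vanish at the equilibrium, so $\Phi$ may move $X^\star$ by an amount of order $\mu$. We compensate by measuring errors from the point

$$X^\circ:=X^\star-\sum_{n\ge1}\mathcal P^n\mathcal MG^\star.\tag{11}$$

By (7), $\Pi\mathcal MG^\star=\mathcal BDF(x^\star)=0$, so the $n$th term equals $(\mathcal P^n-\Pi)\mathcal MG^\star$. The series therefore converges, and

$$\|X^\circ-X^\star\|=O(\mu),\qquad X^\circ=\mathcal P(X^\circ-\mathcal MG^\star).\tag{12}$$

**Lemma 3** (One-step inequality). *Under Assumptions 1–4, for small $\mu$ and every $X$,*

$$\|\Phi(X)-X^\circ\|_\diamond\le(1-\nu\mu)\|X-X^\circ\|_\diamond+\gamma\mu^2.\tag{13}$$

*Proof.* Let $Z=X-X^\circ$ and $h(Z)=G(X^\star+Z)-G^\star$. The map $h$ is Lipschitz and $h(0)=0$. By (12), the points $X$ and $X^\star+Z$ differ by $O(\mu)$, and

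$$\Phi(X)-X^\circ=\mathcal PZ-\mathcal P\mathcal M\big(G(X)-G^\star\big)=\mathcal PZ-\mathcal P\mathcal Mh(Z)+O(\mu^2).\tag{14}$$

Put $z=\mathcal RZ$, $r=\|Z\|_\diamond$, and $w=\|Z-\mathcal Bz\|$. Then $\|z\|=\|\mathcal Bz\|_\diamond\le r$ and $r-\|\mathcal Bz\|_\diamond\le\gamma w$, so $\|\mathcal Bz\|_\diamond^2\ge r^2-\gamma rw$.

Replacing $Z$ by $\mathcal Bz$ in both slots of $\langle\mathcal PZ,\mathcal P\mathcal Mh(Z)\rangle_\diamond$ changes its value by at most $\gamma\mu rw$. Using (10), (7), and (6), we get

$$\begin{aligned}\langle\mathcal PZ,\mathcal P\mathcal Mh(Z)\rangle_\diamond&\ge\langle\mathcal Bz,\mathcal P\mathcal Mh(\mathcal Bz)\rangle_\diamond-\gamma\mu rw\\&=z^{\mathsf T}DF(x^\star+z)-\gamma\mu rw\\&\ge2\nu\mu r^2-\gamma\mu rw.\end{aligned}\tag{15}$$

Now expand the square, using $\|\mathcal PZ\|_\diamond^2=r^2-w^2$ from (10) and then $\gamma\mu rw-w^2\le\gamma^2\mu^2r^2/4$:

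$$\begin{aligned}\|\mathcal PZ-\mathcal P\mathcal Mh(Z)\|_\diamond^2&\le r^2-w^2-4\nu\mu r^2+\gamma\mu rw+\gamma\mu^2r^2\\&\le(1-4\nu\mu+\gamma\mu^2)r^2\le(1-\nu\mu)^2r^2.\end{aligned}$$

Together with (14), this proves (13). □

**Theorem 1** (Moment stability; Theorem 1 of [5]). *Under Assumptions 1–5, for all sufficiently small $\mu$,*

$$\limsup_{i\to\infty}\mathbb E\|\widetilde{\boldsymbol X}_i\|^2=O(\mu),\qquad\limsup_{i\to\infty}\mathbb E\|\widetilde{\boldsymbol X}_i\|^4=O(\mu^2),\qquad\limsup_{i\to\infty}\|\mathbb E\widetilde{\boldsymbol X}_i\|=O(\mu).\tag{16}$$

*Proof.* We use twice the following consequence of summing a geometric series, valid for any real sequence $v_i$:

$$v_i\le(1-\nu\mu)v_{i-1}+\gamma\mu^2\ \text{ for all large }i\quad\Longrightarrow\quad\limsup_{i\to\infty}v_i\le\gamma\mu/\nu.\tag{17}$$

*Fourth and second moments.* Write $N(\boldsymbol Y)=(\mathbb E\|\boldsymbol Y\|_\diamond^4)^{1/4}$ and $u_i=N(\boldsymbol X_i-X^\circ)$. By (8), $\boldsymbol X_i-X^\circ=\boldsymbol U+\boldsymbol W$, where $\boldsymbol U=\Phi(\boldsymbol X_{i-1})-X^\circ$ and $\boldsymbol W=-\mathcal P\mathcal M\boldsymbol S_i$. Lemma 3 and (5) give

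$$N(\boldsymbol U)\le(1-\nu\mu)u_{i-1}+\gamma\mu^2,\qquad N(\boldsymbol W)\le\gamma\mu(1+u_{i-1}).$$

In particular, every $u_i$ is finite by induction. Squaring $\|\boldsymbol U\|_\diamond^2+\big(2\langle\boldsymbol U,\boldsymbol W\rangle_\diamond+\|\boldsymbol W\|_\diamond^2\big)$ shows that

$$\|\boldsymbol U+\boldsymbol W\|_\diamond^4\le\|\boldsymbol U\|_\diamond^4+4\|\boldsymbol U\|_\diamond^2\langle\boldsymbol U,\boldsymbol W\rangle_\diamond+10\|\boldsymbol U\|_\diamond^2\|\boldsymbol W\|_\diamond^2+2\|\boldsymbol W\|_\diamond^4.$$

The second term has mean zero, because $\boldsymbol U$ is $\boldsymbol{\mathcal F}_{i-1}$-measurable and $\mathbb E[\boldsymbol W\mid\boldsymbol{\mathcal F}_{i-1}]=0$. By Cauchy–Schwarz, $u_i^4\le\big(N(\boldsymbol U)^2+5N(\boldsymbol W)^2\big)^2$. Using $2u_{i-1}\le1+u_{i-1}^2$, we obtain, for small $\mu$,

$$u_i^2\le(1-\nu\mu)^2u_{i-1}^2+\gamma\mu^2(1+u_{i-1}^2)\le(1-\nu\mu)u_{i-1}^2+\gamma\mu^2.$$

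Hence $\limsup_i u_i^2=O(\mu)$ by (17). Since $\|X^\circ-X^\star\|=O(\mu)$, the fourth-moment bound follows. Jensen's inequality gives the second-moment bound.

*First moment.* For every $X$,

$$\|G(X)-G^\star-\nabla G(X^\star)(X-X^\star)\|\le\gamma\|X-X^\star\|^2.\tag{18}$$

For $\|X-X^\star\|\le\varepsilon_{\rm H}$, this follows from item 2 of Assumption 4 and the mean value inequality. Otherwise, the left side is at most $\gamma\|X-X^\star\|\le(\gamma/\varepsilon_{\rm H})\|X-X^\star\|^2$, because $G$ is Lipschitz.

Let $m_i=\mathbb E\boldsymbol X_i$. Affine maps commute with expectation, so (18) at $\boldsymbol X_i$ and at $m_i$ gives

$$\|\mathbb EG(\boldsymbol X_i)-G(m_i)\|\le\gamma\,\mathbb E\|\widetilde{\boldsymbol X}_i\|^2+\gamma\|\mathbb E\widetilde{\boldsymbol X}_i\|^2=O(\mu)$$

for large $i$, by the second-moment bound. Taking expectations in (8) now yields $m_i=\Phi(m_{i-1})+O(\mu^2)$ for large $i$. By Lemma 3,

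$$\|m_i-X^\circ\|_\diamond\le(1-\nu\mu)\|m_{i-1}-X^\circ\|_\diamond+\gamma\mu^2.$$

The first-moment bound follows from (17) and (12). □

This completes the proof of the theorem of [5]. Reweighting the norm extends it further.

**Corollary 1** (Weaker conditions on the game). *With the other assumptions unchanged, Theorem 1 remains true if (a) condition (4) is deleted, or (b) item 3 of Assumption 4 is replaced by strong monotonicity of $F$.*

*Proof.* We first find $\alpha>0$ and $\Omega=\mathrm{blkdiag}\{\omega_tI_{M_t}\}\succ0$, independent of the step-sizes, such that

$$z^{\mathsf T}\Omega\big(F(x+z)-F(x)\big)\ge\alpha\|z\|^2\quad\text{for all }x,z.$$

In case (b), take $\Omega=I$. In case (a), let $\Gamma$ be the $T\times T$ matrix with diagonal entries $\varepsilon^{(t)}$ and off-diagonal entries $-\delta^{(t\tau)}$. By (3) and a Neumann series, $\Gamma^{-1}$ is entrywise nonnegative with positive diagonal. The vector $\omega^{\mathsf T}=\mathbf 1^{\mathsf T}\Gamma^{-1}$ is therefore positive and satisfies (4) in place of the step-sizes. The computation in Lemma 1, with $\Omega$ in place of $D$, gives the claim. In both cases, $x^\star$ exists and is unique as before.

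Now replace the first term of (9) by $(\mathcal RX)^{\mathsf T}\Lambda\mathcal RY$, where $\Lambda=\mu\Omega D^{-1}$. By Assumption 3, the new norm is equivalent to $\|\cdot\|$ uniformly in the step-sizes. The first identity in (10) is unchanged, and the second becomes $\langle\mathcal Bz,Y\rangle_\diamond=z^{\mathsf T}\Lambda\mathcal RY$. We still have $\|\mathcal Bz\|_\diamond\le r$, and the main term of (15) becomes

$$\mu z^{\mathsf T}\Omega F(x^\star+z)\ge\alpha\mu\|z\|^2\ge2\nu\mu\|\mathcal Bz\|_\diamond^2,\qquad\text{with }\nu:=\frac{\alpha\varepsilon_{\rm m}}{2\max_t\omega_t}.$$

The rest of the proofs of Lemma 3 and Theorem 1 is unchanged. □

## 4. A QUADRATIC GAME

An exactly solvable game shows that the orders in (16) are sharp. Take $\mathcal N^{(1)}=\{1,2\}$, $\mathcal N^{(2)}=\{3\}$, scalar strategies, a common step-size $\mu<1$, and

$$A^{(1)}=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix},\qquad J_{1,2}^{(1)}=\tfrac12(x^{(1)})^2\pm x^{(1)},\qquad J_3^{(2)}=\tfrac12(x^{(2)})^2+\tfrac12x^{(1)}x^{(2)}.$$

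Let the noises be independent uniform random signs, and choose any inference matrices and local knowledge allowed by Assumptions 1 and 2. With $p^{(1)}=(1/2,1/2)$, all assumptions hold and $x^\star=0$. The half-sum $\boldsymbol y_i$ and half-difference $\boldsymbol d_i$ of $\boldsymbol x^{(1)}_{1,i}$ and $\boldsymbol x^{(1)}_{2,i}$ obey

$$\boldsymbol y_i=(1-\mu)\boldsymbol y_{i-1}-\tfrac\mu2\big(\boldsymbol s^{(1)}_{1,i}+\boldsymbol s^{(1)}_{2,i}\big),\qquad\mathbb E\boldsymbol d_i=\tfrac12\big((1-\mu)\mathbb E\boldsymbol d_{i-1}-\mu\big).$$

Thus $\mathbb E\boldsymbol y_i^2\to\mu/(4-2\mu)$ and $\mathbb E\boldsymbol d_i\to-\mu/(1+\mu)$. Since $\mathbb E\boldsymbol y_i^4\ge(\mathbb E\boldsymbol y_i^2)^2$, none of the three exponents can be improved.

If the cost weights are changed to $p^{(1)}=(1/4,3/4)$, the iterates stay the same while $x^{(1),\star}$ moves to $1/2$. The condition $A^{(t)}p^{(t)}=p^{(t)}$ therefore cannot be omitted.

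## 5. CONCLUSIONS

Under Assumptions 1–5, the noise-free m-ATC-ITC update shrinks the distance to an explicit point near the equilibrium by a factor $1-\nu\mu$, up to an error $O(\mu^2)$, in a norm built from the combination matrix. Applied to the iterate, this inequality gives the fourth- and second-moment bounds of [5]. Applied to the mean, it gives the first-moment bound. After a reweighting of the norm, the same argument covers strongly monotone games and removes the step-size condition (4).
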